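\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par}

\begin{document}

\begin{center}
\textbf{\large Short proofs for the extended Dijkstra algorithm\\
and the extended Moore-Bellman-Ford algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the single-source shortest path problem in which the length of
a path is given by a general path functional. Cheng showed that, under
certain order conditions on the functional, an extended Dijkstra algorithm
(EDA) and an extended Moore-Bellman-Ford algorithm (EMBFA) return an
arborescence of shortest paths. We give short, self-contained proofs of both
theorems, with all their conclusions. Firstly, for EDA, we show that the
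value of any path bounds the value of every vertex selected up to its
terminal. Secondly, for EMBFA, we show that any path is matched after as
many rounds as it has distinct vertices other than the source. Each
statement takes one induction on the path and gives optimality at once. No
shortest path has to be chosen in advance and no cycle has to be deleted.
Finally, we show that EMBFA also solves the anti-risk path problem.
\end{abstract}

\section{Introduction}

The algorithm of Dijkstra \cite{Dijkstra} (1959) and the algorithm of Moore,
Bellman and Ford \cite{Moore,Bellman,Ford} (1959, 1958, 1956) are the two
basic methods for finding shortest paths from one source. Both only extend
paths and compare their lengths, so they still make sense when the length is
not a sum of edge weights.

Such extensions have a long history. Frieze \cite{Frieze} (1977) and Knuth
\cite{Knuth} (1977) studied recursively defined costs. Dechter and Pearl
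\cite{DP} (1985) analysed best-first search with order-preserving functions
of whole paths. Lengauer and Theune \cite{LT} (1991) adapted both algorithms
to general cost criteria, and Sobrinho \cite{Sobrinho} (2002) examined weak
and strict order preservation in routing. Ciesielski et al.\ \cite{CFM}
(2018) gave general conditions on a path-value function under which
Dijkstra's algorithm is correct, and Sanada et al.\ \cite{Sanada} (2026)
gave a criterion in a coalgebraic setting.

Starting from the anti-risk path problem of Xiao et al.\ \cite{Xiao} (2009),
Cheng \cite{Cheng} (2017) formulated the algorithms EDA and EMBFA for path
functionals. The main results there, Theorems 2 and 3, say that each
algorithm outputs an arborescence of shortest paths. Their proofs use
preliminary results on the existence and the heredity of shortest paths, an
auxiliary spanning tree algorithm, and several case distinctions.

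The shortest earlier arguments that we know are the classical ones, which
can be adapted to path functionals. For Dijkstra's algorithm there are two.
The first runs an induction over the iterations, and within each step cuts a
competing path where it first leaves the selected set and estimates the
pieces; see Kleinberg and Tardos \cite{KT} (2006) and the variant of Wang
\cite{Wang} (2026). The second proves by one induction that vertices are
selected in order of value, deduces that no edge can improve a final label,
and obtains optimality by another induction along a path. For the
Moore-Bellman-Ford algorithm, one first deletes cycles repeatedly to reduce
to paths of fewer than $n$ edges, and then runs an induction over the
rounds; see Tarjan \cite{Tarjan} (1983). Dorfman et al.\ \cite{DKTZ} (2023)
give concise arguments of the last two kinds for a non-additive cost.

The present work needs just one induction for each algorithm, on an
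arbitrary competing path. Its step asks whether the last vertex of the path
has been met before. If it has, monotonicity finishes the step. If it has
not, the algorithm tests the last edge and order preservation finishes the
step. With the induction statements (A) and (B) of Section 5, the cutting of
paths, the lemma on the order of selection and the deletion of cycles all
become unnecessary. No result of \cite{Cheng}, or of any other work, is used.

Our contribution is this way of arranging the proof, and its ingredients
have known relatives. Following successive tests along a path is classical
\cite{Tarjan}. Statement (A) is akin to the bound of \cite{DP} on the values
of the vertices expanded by best-first search. Statement (B) is the usual
bound on rounds, with distinct vertices counted in place of edges. That
strict order preservation passes optimality to prefixes is well known, see
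\cite{Sobrinho,Cheng}, and Dinitz and Itzhak \cite{DI} (2017) gave a direct
proof of the tree property for additive weights.

Section 2 collects the preliminaries. Sections 3 and 4 state the problem and
the algorithms. Section 5 contains the two proofs, Section 6 gives three
examples, and Section 7 concludes.

\section{Preliminaries}

We keep the terminology of \cite{Cheng}.

\subsection{Conceptual framework}

(1) Let $G=(V,E,R)$ be a finite graph with $n=|V|$ and $m=|E|\geq1$. Each
edge joins two different vertices $u,v$ and carries one or both of the
\emph{roads} $(u,v)$ and $(v,u)$. The set of roads is $R$. Parallel edges are
allowed, and $\Delta(G)$ is the maximum degree. A source $s\in V$ is fixed.

\medskip\noindent
(2) A \emph{path} is a finite sequence of consecutive roads starting at $s$.
It may repeat vertices and roads. The path without roads is written $(s,s)$,
and $t(P)$ is the terminal vertex of $P$. If a road $e$ leaves $t(P)$, then
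$P+e$ is the path obtained by appending $e$, and $P$ is its \emph{father}.
We write $P\preceq Q$ when $P$ is a prefix of $Q$.

Let $\cP$ be the set of all paths, $\cP(v)$ the set of those ending at $v$,
and $V(\cP)$ the set of vertices reachable from $s$. The \emph{graph of} a
set of paths consists of the vertices, edges and roads that they use. The
graph of $\cP$ is denoted by $\bar G$. An \emph{arborescence rooted at $s$}
is a tree with one road on each edge, in which no road enters $s$ and
exactly one road enters each other vertex.

\medskip\noindent
(3) A \emph{path functional} is a map $f:\cP\to\mathbb{R}$ with
$f((s,s))=0$. For $v\in V(\cP)$, put $m_f(v)=\inf\{f(P)\mid P\in\cP(v)\}$.

\subsection{Basic definitions}

\head{Definition 1}
(i) $f$ is \emph{non-decreasing} if $P\preceq Q$ implies $f(P)\leq f(Q)$.

(ii) $f$ is \emph{conservative} if $P\preceq Q$ and $t(P)=t(Q)$ imply
$f(P)\leq f(Q)$.

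\head{Definition 2}
Let $P,Q$ range over paths with a common terminal, and let $e$ range over
the roads leaving that terminal.

(i) $f$ is \emph{semi-order-preserving} (SOP) if $f(P)\leq f(Q)$ implies
$f(P+e)\leq f(Q+e)$.

(ii) $f$ is \emph{order-preserving} (OP) if $f(P)<f(Q)$ implies
$f(P+e)<f(Q+e)$, and $f(P)=f(Q)$ implies $f(P+e)=f(Q+e)$.

\medskip
Thus non-decreasing implies conservative, and OP implies SOP.

\subsection{Basic proposition}

We need one fact about trees. It does not involve $f$.

\head{Proposition 1}
Let $\cT$ consist of one path $P_T[v]\in\cP(v)$ for each $v\in V(\cP)$.
Suppose that the father of every member other than $(s,s)$ is again a
member. Then the graph $T$ of $\cT$ is a spanning tree of $\bar G$ and an
arborescence rooted at $s$, and its unique path from $s$ to $v$ is $P_T[v]$.

\head{Proof}
Every prefix of a member is a member. Hence $P_T[s]=(s,s)$, and any road of
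$T$ entering a vertex $v$ is the last road of $P_T[v]$. So no road enters
$s$ and exactly one enters each other vertex. Being connected, with vertex
set $V(\cP)$ and only $|V(\cP)|-1$ roads, $T$ is a tree with one road on
each edge. A path of $T$ ending at $v$ is determined by tracing the entering
roads backwards, so it equals $P_T[v]$. \done

\section{Problem}

\head{Definition 3}
Given $G$, $s$ and $f$, the \emph{general single-source shortest path
problem} (GSSSP) asks, for each $v\in V(\cP)$, for a path $P\in\cP(v)$ with
$f(P)=m_f(v)$.

\medskip
We do not assume that these infima are attained. As in \cite{Cheng}, running
times are stated under the assumption that $f$ can be evaluated on any path
in time $M(n)\geq1$.

\section{Algorithms}

Each vertex $v$ has a \emph{label} $P_T[v]$, which is either undefined or a
path in $\cP(v)$. The \emph{value} of $v$ is $\ell(v)=f(P_T[v])$, with
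$\ell(v)=+\infty$ for an undefined label. Initially $P_T[s]=(s,s)$ and all
other labels are undefined. Labels change only through the following
operation.

\begin{quote}
\textbf{Test of a road $e=(u,v)$.} If $P_T[u]$ is defined and
$f(P_T[u]+e)<\ell(v)$, set $P_T[v]\leftarrow P_T[u]+e$.
\end{quote}

\head{Extended Dijkstra's Algorithm (EDA)}
\begin{enumerate}
\item Initialize the labels and set $C\leftarrow\emptyset$.
\item While some vertex outside $C$ has finite value: \emph{select} a vertex
$u\notin C$ of least value, add it to $C$, and test every road $(u,v)$ with
$v\notin C$.
\item Output the set $\cT$ of defined labels and its graph $T$.
\end{enumerate}

\head{Extended Moore-Bellman-Ford Algorithm (EMBFA)}
\begin{enumerate}
\item Initialize the labels. (We call this round $0$.)
\item In each of the rounds $1,2,\ldots,n$, test every road once.
\item Output the set $\cT$ of defined labels and its graph $T$.
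\end{enumerate}

\head{Remark 1}
These are the algorithms of \cite{Cheng}. There EMBFA omits the roads
leaving unreachable vertices, whose tests have no effect. Ties and the order
of the tests are arbitrary. We store a path as its last road together with a
pointer to its father, and never overwrite such a record. A test then takes
time $O(M(n))$.

\section{Analysis of algorithms}

Values never increase, and $\ell(v)$ strictly decreases whenever the label
of $v$ changes. Moreover, if $f$ is SOP and $P\in\cP(u)$, then
\begin{equation}\label{test}
\text{once $e=(u,v)$ is tested while $\ell(u)\leq f(P)$, we have
$\ell(v)\leq f(P+e)$ for good.}
\end{equation}
Indeed, just after that test, $\ell(v)\leq f(P_T[u]+e)\leq f(P+e)$.

\head{Theorem 1} (\cite[Theorem 2]{Cheng})
Let $f$ be non-decreasing and SOP. Then (i) EDA terminates; (ii) $T$ is a
spanning tree of $\bar G$; (iii) $T$ is an arborescence rooted at $s$;
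(iv) for each $v\in V(\cP)$, the path from $s$ to $v$ in $T$ is $P_T[v]$;
(v) $f(P_T[v])=m_f(v)$ for each $v\in V(\cP)$; (vi) if $\Delta(G)=O(n)$, the
running time is $M(n)O(n^2)$.

\head{Proof}
There are at most $n$ selections, each involving $O(n)$ comparisons and at
most $\Delta(G)$ tests. This gives (i) and (vi). By step 2, the label of a
vertex is final once the vertex is selected. We prove the following for
every path $Q$, by induction on its number of roads.

\begin{quote}
(A) \emph{The vertex $t(Q)$ is selected, and every vertex selected up to and
including $t(Q)$ is selected with value at most $f(Q)$.}
\end{quote}

This holds for $Q=(s,s)$, since $s$ is selected first, with value $0$. Let
$Q=P+e$ with $e=(u,v)$. By induction $u$ is selected, and the vertices
selected up to and including $u$ have values at most $f(P)$. Also
$f(P)\leq f(Q)$, as $f$ is non-decreasing. If $v$ is among these vertices,
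we are done. Otherwise $e$ is tested when $u$ is selected, and by
\eqref{test} we have $\ell(v)\leq f(Q)$ from then on. So, as long as
$v\notin C$, the algorithm cannot stop and can select only vertices of value
at most $f(Q)$. Since it does stop, (A) follows.

By (A), each $v\in V(\cP)$ ends with a label satisfying
$f(P_T[v])\leq f(Q)$ for all $Q\in\cP(v)$, which is (v). Every label other
than $(s,s)$ is created from the label of a selected vertex, so its father
belongs to $\cT$. Proposition 1 gives (ii)--(iv). \done

\head{Theorem 2} (\cite[Theorem 3]{Cheng})
Let $f$ be conservative and OP. Then (i) EMBFA terminates; (ii) $T$ is a
spanning tree of $\bar G$; (iii) $T$ is an arborescence rooted at $s$;
(iv) for each $v\in V(\cP)$, the path from $s$ to $v$ in $T$ is $P_T[v]$;
(v) $f(P_T[v])=m_f(v)$ for each $v\in V(\cP)$; (vi) the running time is
$M(n)O(nm)$.

\head{Proof}
There are at most $2nm$ tests, which gives (i) and (vi). For a path $Q$, let
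$k(Q)\leq n-1$ be the number of \emph{distinct} vertices of $Q$ other than
$s$. We prove the following for every path $Q$, by induction on its number
of roads.

\begin{quote}
(B) \emph{From the end of round $k(Q)$ on, $\ell(t(Q))\leq f(Q)$.}
\end{quote}

This holds for $Q=(s,s)$. Let $Q=P+e$ with $e=(u,v)$. If $v$ lies on $P$,
take a prefix $P'$ of $P$ ending at $v$. Then $k(P')\leq k(Q)$, and
$f(P')\leq f(Q)$ as $f$ is conservative, so (B) for $P'$ implies (B) for
$Q$. Otherwise $k(Q)=k(P)+1$. By (B) for $P$, round $k(Q)$ then tests $e$
while $\ell(u)\leq f(P)$, and \eqref{test} gives (B) for $Q$.

Applying (B) to all $Q\in\cP(v)$ gives (v). Now consider a final label
$P_T[v]=P+e$ with $e=(u,v)$. When it was created, $P$ was the label of $u$.
If that label had changed later, the final label of $u$ would satisfy
$f(P_T[u])<f(P)$, and OP would give
\[
f(P_T[u]+e)<f(P+e)=m_f(v),
\]
which is impossible. Hence $P\in\cT$, and Proposition 1 gives (ii)--(iv).
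\done

\head{Remark 2}
The strict inequality in OP was used only in the last display. So
conclusions (i), (v) and (vi) of Theorem 2 hold for every conservative SOP
functional, and $n-1$ rounds suffice. In particular shortest paths exist for
all such functionals, which is Theorem 1 of \cite{Cheng}.

\head{Remark 3}
If $f$ is conservative, no label in either algorithm repeats a vertex. Every
proper prefix of a label was itself a label earlier. So if two different
prefixes $P'\preceq P''$ of a label ended at the same vertex, that vertex
would have carried first $P'$ and later $P''$. This gives $f(P'')<f(P')$,
against Definition 1(ii). This remark is needed only in Example 2.

\section{Applications}

\head{Example 1.}
Let $w$ be a weight on the roads and let $d(P)$ be the total weight of $P$.
Then $d$ is OP. It is non-decreasing if $w\geq0$, and conservative if no
directed cycle has negative weight. Theorems 1 and 2 thus include the
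correctness of the two classical algorithms, with roads and cycles of weight
zero allowed.

\head{Example 2.}
Let $w\geq0$. For a road $e=(u,v)$ of $\bar G$, let $b(e)$ be the distance
from $s$ to $v$ when $e$ is blocked, and assume it is finite. In the form
used in \cite[Example 3]{Cheng}, the anti-risk path problem of \cite{Xiao}
is to minimize
\[
r(P)=\max\Big\{\sum_{j=1}^{k}w(e_j),\
\max_{1\leq i\leq k}\Big(b(e_i)+\sum_{j=i+1}^{k}w(e_j)\Big)\Big\}
\]
over the paths $P=e_1+\cdots+e_k$ to a given vertex that repeat no vertex.
In \cite{Cheng} the remaining paths receive a constant value. We instead
define $r$ by the same formula on all paths, with $r((s,s))=0$. Then
\[
r(P+e)=\max\{r(P)+w(e),\,b(e)\},
\]
so $r$ is non-decreasing and SOP. By Theorem 1 and Remark 2, the final
labels of both algorithms minimize $r$ over all paths. By Remark 3 they
repeat no vertex. Hence both algorithms solve the anti-risk path problem.
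For EMBFA this was left undecided in \cite[Remark 7]{Cheng}. That weak
monotonicity suffices for Bellman-Ford was observed for another cost in
\cite{DKTZ}.

\head{Example 3.}
The tree conclusions of Theorem 2 can fail if OP is weakened to SOP. Take
the roads $(s,u),(u,v),(s,a),(a,u)$, with weights $2,2,1,1$, and test them
in this order. Let $f(P)$ be the largest weight on $P$, with $f((s,s))=0$.
This functional is non-decreasing and SOP. After the first round
$P_T[v]=(s,u,v)$ and $P_T[u]=(s,a,u)$, and no label changes afterwards. Both
paths are shortest, but two roads of $T$ enter $u$.

\section{Concluding remarks}

We have proved both main theorems of \cite{Cheng}, under the same hypotheses
and for the same algorithms. In these proofs each hypothesis has a single
task.

1. SOP carries a bound across one tested road, as in \eqref{test}.

2. Being non-decreasing, or conservative, disposes of a road whose end has
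been met before: already selected in (A), already on the path in (B).

3. The strict part of OP keeps the fathers of the final labels of EMBFA
among the final labels. Example 3 shows that it cannot simply be omitted.

\end{document}
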